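# An Approximate Ky Fan Principle for Convex Tensors with Applications in Hypergraph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor spectral clustering minimizes $\sum_{h=1}^k\mathcal A x_h^r$ over orthonormal vectors $x_1,\dots,x_k\in\mathbb R^n$, where $\mathcal A$ is a Laplacian tensor of even order $r\ge4$. We prove that, whenever the form $\mathcal Ax^r$ is convex, every second-order critical point of this nonconvex problem is globally optimal up to a factor depending only on $r$. For sums of powers of linear forms, which include the Laplacian tensor of Chang, Chen, Qi, and Yan, the $r$th root of the factor is $O(\sqrt r\log r)$. Explicit hypergraphs show that order $\sqrt r$ is unavoidable. We deduce an error bound, independent of $n$ and $k$, for recovering balanced clusters that satisfy a weak expansion condition. We also separate the tensor model from the matrix model in a hypergraph block model with a fixed number of equal blocks and large constant degree parameters $a\ge b$. With high probability, every local minimizer of the tensor model on the giant component leads to a misclassified fraction $O((b/a)^{2/r})$. The bottom eigenvectors of the normalized Laplacian matrix are asymptotically uncorrelated with the blocks.

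**Key words.** hypergraph clustering, Laplacian tensor, convex form, Stiefel manifold, local minimizer, Ky Fan principle, stochastic block model

**AMS subject classifications.** 05C65, 05C80, 15A69, 62H30, 90C26

## 1. Introduction

Clustering divides unlabeled objects into groups whose members are closely related. Spectral methods do this in two steps. They embed the objects in $\mathbb R^k$ by minimizing an energy over orthonormal frames, and they group the embedded points by $k$-means. When a relation may involve more than two objects, the data form a hypergraph. Zhou, Huang, and Schölkopf [22] treated this case with a Laplacian matrix. For a matrix, the first step is completely understood. By Ky Fan's principle [6], the minimum is the sum of the $k$ smallest eigenvalues, and every local minimizer is global [9].

Tensor methods use an energy whose degree is the size $r$ of the edges. Hu and Qi [11] and Li, Qi, and Yu [14] related Z-eigenvalues to hypergraph connectivity. Chen, Qi, and Zhang [4] used a Z-eigenvector for bipartitioning. For $k$ clusters, Chang, Chen, Qi, and Yan [3] introduced a normalized Laplacian tensor $\mathcal L$ and the model

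$$
\min\ f(X)=\sum_{h=1}^k\mathcal A x_h^r\qquad\text{s.t.}\quad X=[x_1,\dots,x_k],\quad X^\top X=I_k, \tag{1.1}
$$

with $\mathcal A=\mathcal L$. They presented it as a heuristic, proved that the gradients along their iterates tend to zero, and found images on which it outperforms the matrix method. This leaves two basic questions. How good is a locally optimal frame? Can the higher order be proved to help?

General tensor eigenvalue problems are NP-hard [10]. For $k=1$, Lasserre [12] characterized the second-order critical points of a form on the sphere and described a class of forms with no spurious local minima. Laplacian tensors do have spurious local minima, as we show in section 3.3. The closest approximation result is due to Deshpande, Tulsiani, and Vishnoi [5], who round a convex relaxation of the rotation-invariant objective $\sum_j\|X^\top b_j\|^r$. When $\mathcal Ax^r=\sum_j(b_j^\top x)^r$, their algorithm followed by a random rotation approximates the minimum of $f^{1/r}$ within $O(r)$. This says nothing about local minimizers and does not cover general convex forms. For quadratic objectives on products of spheres, approximate optimality of all local optima was proved in [16, 17] and sharpened in [20]. From those works we borrow the idea of averaging the Hessian inequality over directions built from a competing solution.

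**Our contributions.** We answer both questions for even $r\ge4$.

I. If $\mathcal Ax^r$ is convex, every second-order critical point $X$ of (1.1) satisfies $f(X)\le K^{r/2}\min f$, where $K$ depends on $r$ but not on $n$, $k$, or $\mathcal A$ (Theorem 3.3). No eigengap or random model is assumed. For sums of powers, $K=O(r\log^2r)$, and $K\ge2(r-1)/9$ is necessary already for $\mathcal L$. To our knowledge, this is the first global guarantee for the local minimizers of (1.1).

II. The bound also holds at approximately critical points. For $\mathcal L$ on a connected unweighted hypergraph, with $k\ge2$ and fixed $r$, descent with negative curvature steps reaches such a point from any start in polynomially many iterations (Theorem 4.1).

III. All these points approximately recover a balanced partition with a small cut and weakly expanding parts (Theorem 5.3). In a block model with large constant degrees and a small proportion of edges between blocks, the tensor model succeeds on the giant component, while the embedding of [22] is asymptotically uncorrelated with the blocks (Theorem 5.5).

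The absolute constant in $K$ is large, and we have not optimized it. Result III compares the two Laplacian models. It does not reach the detection threshold attained by non-backtracking methods [19].

Section 2 fixes notation. Section 3 proves the main theorem and the lower bound. Section 4 treats computation, section 5 treats clustering, and section 6 concludes.

## 2. Preliminaries

Throughout, $r\ge4$ is even and $1\le k\le n$. The $i$th entry of a vector $x$ is $x(i)$, and $e_i$ is a coordinate vector. For a symmetric matrix $A$, we write $A_+$ for its positive part and $A_J$ for the principal submatrix indexed by $J$. The symbol $C_r$ denotes constants depending only on $r$.

A symmetric tensor $\mathcal A$ of order $r$ defines a form $\mathcal Ax^r$ with gradient $r\mathcal Ax^{r-1}$ and Hessian $r(r-1)\mathcal Ax^{r-2}$. We call $\mathcal A$ *convex* if this form is convex. The form is then nonnegative, and

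$$\|x\|_{\mathcal A}=(\mathcal Ax^r)^{1/r}$$

is a seminorm, being the gauge of a symmetric convex set; see also [1]. We call $\mathcal A$ a *sum of powers* if $\mathcal Ax^r=\sum_j(b_j^\top x)^r$. Such tensors are convex.

Let $G=(V,E,s)$ be an $r$-uniform hypergraph with weights $s_e>0$ and degrees $d_i=\sum_{e\ni i}s_e>0$. Its normalized Laplacian tensor [3] is given by

$$
\mathcal Lx^r=\sum_{e\in E}s_e\sum_{\{i,j\}\subset e}\left(\frac{x(i)}{d_i^{1/r}}-\frac{x(j)}{d_j^{1/r}}\right)^r. \tag{2.1}
$$

This tensor and the one in [4] are sums of powers. Let $t_0$ be the unit vector proportional to $(d_i^{1/r})_{i\in V}$. Adding a multiple of $t_0$ to $x$ does not change (2.1).

**Lemma 2.1.** *Let $\mathcal A$ be convex. Put $\kappa=1$ if $\mathcal A$ is a sum of powers and $\kappa=2r^2$ otherwise. Then*

$$0\le y^\top(\mathcal Ax^{r-2})y\le\kappa\|x\|_{\mathcal A}^{r-2}\|y\|_{\mathcal A}^2\qquad\text{for all }x,y.$$

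*Proof.* The lower bound is convexity. For sums of powers, the upper bound is Hölder's inequality. In general, take $a>\|x\|_{\mathcal A}$, $b>\|y\|_{\mathcal A}$, and $T=2a/(rb)$. On $[-T,T]$, the polynomial $g(t)=\mathcal A(x+ty)^r$ takes values in $[0,e^2a^r]$. Applying Bernstein's inequality twice to the trigonometric polynomial $g(T\sin\vartheta)-e^2a^r/2$ gives $T^2g''(0)\le r^2e^2a^r/2$. Hence

$$y^\top(\mathcal Ax^{r-2})y=\frac{g''(0)}{r(r-1)}\le\frac{e^2r^3}{8(r-1)}a^{r-2}b^2\le2r^2a^{r-2}b^2.$$

Let $a\downarrow\|x\|_{\mathcal A}$ and $b\downarrow\|y\|_{\mathcal A}$. ∎

Set $S=(r-1)\kappa$, so that $3\le S\le2r^3$. Denote the feasible set of (1.1) by $\mathbb S_{n,k}$ and the optimal value by $f_*$. For $X\in\mathbb S_{n,k}$, define

$$\lambda_h=\mathcal Ax_h^r,\qquad H_h=(r-1)\mathcal Ax_h^{r-2},\qquad W=[\mathcal Ax_1^{r-1},\dots,\mathcal Ax_k^{r-1}],$$

$$\Lambda=\tfrac12(X^\top W+W^\top X),\qquad R=W-X\Lambda .$$

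The multiplier matrix $\Lambda$ has diagonal entries $\lambda_h$. Lemma 2.1 says that

$$0\le y^\top H_hy\le S\lambda_h^{1-2/r}\|y\|_{\mathcal A}^2. \tag{2.2}$$

A matrix $Z=[z_1,\dots,z_k]$ is *tangent* at $X$ if $X^\top Z$ is skew-symmetric. In particular, $R$ is tangent. For tangent $Z$, the curve

$$X(t)=(X+tZ)(I_k+t^2Z^\top Z)^{-1/2}=X+tZ-\tfrac{t^2}2XZ^\top Z+O(t^3) \tag{2.3}$$

lies in $\mathbb S_{n,k}$, and

$$f(X(t))=f(X)+rt\langle R,Z\rangle+\tfrac{rt^2}2Q(Z)+O(t^3),\qquad Q(Z)=\sum_hz_h^\top H_hz_h-\operatorname{tr}(Z\Lambda Z^\top). \tag{2.4}$$

**Definition 2.2.** The point $X$ is *second-order critical* if $R=0$ and $Q(Z)\ge0$ for all tangent $Z$. It is *stable* if, with $\eta=2^{-14}S^{-3}\max_h\lambda_h$,

$$\|R\|_F\le\eta\qquad\text{and}\qquad Q(Z)\ge-\eta\|Z\|_F^2\quad\text{for all tangent }Z.$$

Local minimizers are second-order critical, and second-order critical points are stable. At a stable point, the matrix $\Gamma=\Lambda-\eta I_k$ satisfies

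$$\operatorname{tr}(Z\Gamma Z^\top)\le\sum_hz_h^\top H_hz_h\qquad\text{for all tangent }Z. \tag{2.5}$$

## 3. Local minimizers of the tensor model

### 3.1. The model with one column

For $k=1$ the argument is short, and it gives the best constant for sums of powers.

**Proposition 3.1.** *If $\mathcal A$ is convex and $k=1$, every second-order critical point $x$ satisfies $\mathcal Ax^r\le S^{r/2}f_*$. For sums of powers, the factor $(r-1)^{r/2}$ is attained.*

*Proof.* We have $H_1x=(r-1)\lambda_1x$, and $H_1\succeq\lambda_1I$ on $x^\perp$. Hence $H_1\succeq\lambda_1I$, as in [12, Corollary 2.4]. For any unit vector $y$, (2.2) gives $\lambda_1\le S\lambda_1^{1-2/r}\|y\|_{\mathcal A}^2$, which is the bound.

For the binary form $\frac12[(u+\delta v)^r+(u-\delta v)^r]$ with $\delta^2=1/(r-1)$, the point $(1,0)$ is second-order critical with value $1$. The value at $(0,1)$ is $(r-1)^{-r/2}$. ∎

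For a connected hypergraph, the second smallest Z-eigenvalue of $\mathcal L$ is the minimum of $\mathcal Lx^r$ over unit vectors in $t_0^\perp$ [3, Theorem 3.3]. Every local minimum of that problem is therefore within a factor $(r-1)^{r/2}$ of this eigenvalue.

### 3.2. The model with $k$ columns

For $k>1$, a competing frame need not be a tangent direction, and each column has its own matrix $H_h$. We build tangent directions by pairing vectors whose principal angles with the span of $X$ have comparable cosines. We identify $\mathbb R^J$ with the vectors in $\mathbb R^k$ supported on $J$.

**Lemma 3.2.** *Let $\mathcal A$ be convex, $X$ stable, and $\emptyset\ne J\subseteq\{1,\dots,k\}$. Let $\mathsf Y\subseteq\mathbb R^n$ be a subspace of dimension at least $|J|$ that is orthogonal to $x_h$ for all $h\notin J$. With $P$ the orthogonal projector onto $\mathsf Y$, put*

$$\alpha=\max_{h\in J}\sum_{l\in J}x_l^\top H_hx_l,\qquad\beta=\max_{h\in J}\operatorname{tr}(PH_h),\qquad f_J=\sum_{h\in J}\lambda_h.$$

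*Then, for every integer $m\ge1$,*

$$\operatorname{tr}(\Gamma_J)_+\le(16m+3)\beta+3\cdot4^{-m}\alpha+2^{m+1}\left(\sqrt{\frac{\beta f_J}{r-1}}+\eta\right). \tag{3.1}$$

*Proof.* Let $\mathsf U\subseteq\mathbb R^J$ be spanned by the eigenvectors of $\Gamma_J$ with positive eigenvalues, and let $p=\dim\mathsf U$. We may assume $p\ge1$. The map $X^\top$ sends $\mathsf Y$ into $\mathbb R^J$, so $\{v\in\mathsf Y:X^\top v\in\mathsf U\}$ has dimension at least $p$. Take the singular value decomposition of $X^\top$ on a $p$-dimensional subspace of it. We obtain orthonormal vectors $v_1,\dots,v_p\in\mathsf Y$ and an orthonormal basis $c_1,\dots,c_p$ of $\mathsf U$ such that

$$X^\top v_j=\sigma_jc_j,\qquad0\le\sigma_j\le1.$$

The numbers $\gamma_j=c_j^\top\Gamma c_j$ are positive and sum to $\operatorname{tr}(\Gamma_J)_+$.

The matrix $\bar H_j=\sum_hc_j(h)^2H_h$ is a convex combination of the positive semidefinite matrices $H_h$, $h\in J$. Hence, for each $j$,

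$$\sum_{i=1}^pv_i^\top\bar H_jv_i\le\beta,\qquad\sum_{i=1}^p(Xc_i)^\top\bar H_j(Xc_i)\le\alpha. \tag{3.2}$$

Divide the indices into the classes

$$N_0=\{j:\sigma_j\le2^{-m}\},\qquad N_q=\{j:2^{-q}<\sigma_j\le2^{1-q}\}\quad(1\le q\le m).$$

(1) *The class $N_0$.* For $i,j\in N_0$, let $Z=(v_i-\sigma_iXc_i)c_j^\top$. Then $X^\top Z=0$ and $\|v_i-\sigma_iXc_i\|^2=1-\sigma_i^2\ge3/4$. By (2.5),

$$\tfrac34\gamma_j\le2v_i^\top\bar H_jv_i+2\cdot4^{-m}(Xc_i)^\top\bar H_j(Xc_i).$$

Summing over $i,j\in N_0$ and using (3.2), we get $\sum_{j\in N_0}\gamma_j\le3\beta+3\cdot4^{-m}\alpha$.

(2) *A class $N_q$, $q\ge1$, with at least two elements.* For distinct $i,j\in N_q$, let

$$Z=\sigma_i^{-1}v_ic_j^\top-\sigma_j^{-1}v_jc_i^\top.$$

This matrix is tangent, since $X^\top Z=c_ic_j^\top-c_jc_i^\top$. As $v_i\perp v_j$, (2.5) gives

$$\frac{\gamma_j}{\sigma_i^2}+\frac{\gamma_i}{\sigma_j^2}\le\frac2{\sigma_i^2}v_i^\top\bar H_jv_i+\frac2{\sigma_j^2}v_j^\top\bar H_iv_j.$$

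The numbers $\sigma_i$ and $\sigma_j$ are within a factor of two, so

$$\gamma_i+\gamma_j\le8\,(v_i^\top\bar H_jv_i+v_j^\top\bar H_iv_j).$$

Summing over unordered pairs gives $(|N_q|-1)\sum_{j\in N_q}\gamma_j\le8|N_q|\beta$. Thus $\sum_{j\in N_q}\gamma_j\le16\beta$.

(3) *A class $N_q=\{j\}$, $q\ge1$.* Here we use the first-order condition. The $h$th column of $W$ is $H_hx_h/(r-1)$, and $x_h^\top H_hx_h=(r-1)\lambda_h$. By the Cauchy–Schwarz inequality and (3.2),

$$\sigma_j\gamma_j\le v_j^\top X\Lambda c_j=v_j^\top(W-R)c_j\le\frac1{r-1}\sum_{h\in J}c_j(h)\,v_j^\top H_hx_h+\eta\le\sqrt{\frac{\beta f_J}{r-1}}+\eta.$$

Also $\sigma_j^{-1}<2^q$.

Adding the bounds for all classes and using $\sum_{q=1}^m2^q<2^{m+1}$ proves (3.1). ∎

The main theorem bounds the worst column of a stable frame by the average column of any frame.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a convex tensor of even order $r\ge4$, let $\kappa$ be as in Lemma 2.1, and put*

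$$K=C\kappa r(\kappa+\log r)\log r.$$

*If $X$ is a stable point of (1.1), then every $Y=[y_1,\dots,y_k]\in\mathbb S_{n,k}$ satisfies*

$$\max_h\|x_h\|_{\mathcal A}^2\le\frac Kk\sum_{l=1}^k\|y_l\|_{\mathcal A}^2. \tag{3.3}$$

*Consequently,*

$$f(X)\le k\max_h\mathcal Ax_h^r\le K^{r/2}f_*. \tag{3.4}$$

*Here $K=O(r\log^2r)$ for sums of powers and $K=O(r^5\log r)$ in general.*

*Proof.* Inequality (3.4) follows from (3.3) by Jensen's inequality. To prove (3.3), put

$$\tau=\frac1k\sum_l\|y_l\|_{\mathcal A}^2,\qquad\lambda=\max_h\lambda_h,\qquad\theta=(8S)^{-2}.$$

We may assume $\lambda>0$. Note that $\eta=\theta\lambda/(256S)$.

For an index set $J$, let $\mathsf Y_J$ consist of the vectors in the column space of $Y$ that are orthogonal to all $x_h$, $h\notin J$. Then $\dim\mathsf Y_J\ge|J|$. By (2.2), its projector $P_J$ satisfies

$$\operatorname{tr}(P_JH_h)\le\operatorname{tr}(Y^\top H_hY)\le S\lambda_h^{1-2/r}k\tau\qquad\text{for every }h. \tag{3.5}$$

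If $|J|=p$ and $\lambda_h\le t$ for all $h\in J$, then (2.2) also gives

$$\alpha\le Spt,\qquad f_J\le pt. \tag{3.6}$$

*Case 1: the set $J=\{h:\lambda_h\le\theta\lambda\}$ has $p\ge k/2$ elements.* First apply Lemma 3.2 with $\mathsf Y=\operatorname{span}\{x_h:h\in J\}$ and $m=1$. Then $\beta=\alpha$. Using (3.6), $\sqrt\kappa\le S/3$, and $S\ge3$, we get

$$\operatorname{tr}(\Gamma_J)_+\le22Sp\theta\lambda+4\eta\le p\lambda/8+4\eta. \tag{3.7}$$

Choose $o$ with $\lambda_o=\lambda$, so that $o\notin J$. Take orthonormal $v_1,\dots,v_p\in\mathsf Y_J$ and set $a_j=X^\top v_j\in\mathbb R^J$. The matrices

$$Z_j=v_je_o^\top-x_oa_j^\top$$

are tangent, and $Z_j^\top Z_j=e_oe_o^\top+a_ja_j^\top$. The matrix $A=\sum_ja_ja_j^\top$, regarded as acting on $\mathbb R^J$, satisfies $0\preceq A\preceq I$. Summing (2.5) over the $Z_j$ yields

$$p(\lambda-\eta)+\operatorname{tr}(A\Gamma_J)\le\operatorname{tr}(P_JH_o)+\sum_{l\in J}x_o^\top H_lx_o. \tag{3.8}$$

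By (3.7),

$$\operatorname{tr}(A\Gamma_J)\ge\operatorname{tr}\Gamma_J-\operatorname{tr}(\Gamma_J)_+\ge-p\eta-p\lambda/8-4\eta.$$

For $l\in J$, (2.2) and $r\ge4$ give $x_o^\top H_lx_o\le S\theta^{1/2}\lambda=\lambda/8$. Substitute these bounds and (3.5) into (3.8). Since $6\eta\le\lambda/4$, we obtain $p\lambda/2\le S\lambda^{1-2/r}k\tau$. Therefore $\lambda^{2/r}\le4S\tau$.

*Case 2: more than $k/2$ of the $\lambda_h$ exceed $\theta\lambda$.* Let $L=\lceil\log_2(1/\theta)\rceil$. By the pigeonhole principle, there is $t\in(\theta\lambda,\lambda]$ such that

$$J=\{h:t/2<\lambda_h\le t\}$$

has $p\ge k/(2L)$ elements. Apply Lemma 3.2 with $\mathsf Y=\mathsf Y_J$ and the least $m$ such that $4^m\ge32S$. Then $2^{m+1}\le23\sqrt S$. By (3.5),

$$\beta\le pt\xi,\qquad\text{where }\xi=2LS\tau\,t^{-2/r}.$$

Also $\operatorname{tr}(\Gamma_J)_+\ge p(t/2-\eta)$. Dividing (3.1) by $pt$ and using (3.6), we find

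$$\frac12\le(16m+3)\xi+\frac3{32}+23\sqrt{\kappa\xi}+\frac{24\sqrt S\,\eta}t.$$

The last term is at most $3/32$. Hence $(16m+3)\xi+23\sqrt{\kappa\xi}\ge5/16$, which forces $1/\xi=O(m+\kappa)$. Thus

$$\lambda^{2/r}\le\theta^{-2/r}t^{2/r}=O\big(\theta^{-2/r}LS(m+\kappa)\big)\,\tau.$$

Finally, $m$ and $L$ are $O(\log r)$, and $\theta^{-2/r}\le(16r^3)^{4/r}\le1024$. This proves (3.3). ∎

*Remark.* Neither hypothesis can be dropped. For small $\epsilon>0$, the positive definite form $u^4+3u^2v^2+\epsilon v^4$ has a strict local minimum $1$ on the circle at $(1,0)$, while $f_*\le\epsilon$. For the convex form $u^4+\epsilon v^4$, the same point satisfies the first-order condition.

### 3.3. A lower bound for Laplacian tensors

The next result shows that the bound $K=O(r\log^2r)$ is sharp up to the logarithms, even for the clustering model itself.

**Proposition 3.4.** *For every even $r\ge4$, there is a connected unweighted $r$-uniform hypergraph for which (1.1), with $\mathcal A=\mathcal L$ and $k=2$, has a strict local minimizer $X$ with*

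$$f(X)\ge\big(2(r-1)/9\big)^{r/2}f_*.$$

*Proof.* Let $\ell$ be the largest even integer with $(r-1)\sin^2(\pi/\ell)>1$. Then $\ell\ge4$, and by concavity of the sine,

$$\sin\frac\pi\ell\le\frac{\ell+2}\ell\sin\frac\pi{\ell+2}\le\frac3{2\sqrt{r-1}}. \tag{3.9}$$

Take disjoint sets $T_u$, $u\in\mathbb Z/\ell\mathbb Z$, of size $q=r/2$, and let the edges be $T_u\cup T_{u+1}$. There are $n=q\ell$ vertices, all of degree $2$. Let $v=(-1)^u/\sqrt n$ on $T_u$, and put $\lambda=\mathcal Lv^r=2q(2/\sqrt n)^{r-2}$. Then

$$H:=(r-1)\mathcal Lv^{r-2}=\frac{(r-1)\lambda}{4q}M,$$

where $M$ is the Laplacian matrix of the graph joining all pairs of vertices in consecutive sets. The eigenvalues of $M$ are $4q\sin^2(\pi j/\ell)$ on vectors constant on each set, and $2q$ on their orthogonal complement. Therefore

$$Ht_0=0,\qquad Hv=(r-1)\lambda v,\qquad H\succ\lambda I\ \text{ on }t_0^\perp.$$

Let $X=[t_0+v,\ t_0-v]/\sqrt2$, $c_\pm=(1,\pm1)^\top/\sqrt2$, and $\omega=2^{1-r/2}$. Then $H_1=H_2=\omega H$, $\Lambda=\omega\lambda c_-c_-^\top$, and $R=0$. Every tangent $Z$ has the form $Zc_-=w+st_0$, $Zc_+=w'-sv$ with $w,w'\perp t_0,v$. For $Z\ne0$,

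$$Q(Z)/\omega=w^\top(H-\lambda I)w+w'^\top Hw'+(r-2)\lambda s^2>0.$$

So $X$ is a strict local minimizer, with $f(X)=\omega\lambda$.

Now replace $v$ by the unit vector $y\perp t_0$ equal to $\sqrt{2/n}\cos(2\pi u/\ell)$ on $T_u$. Its values on consecutive sets differ by at most $2\sqrt{2/n}\sin(\pi/\ell)$. Hence $f_*\le\omega\mathcal Ly^r\le(\sqrt2\sin(\pi/\ell))^rf(X)$, and (3.9) finishes the proof. ∎

For general sums of powers, the order $\sqrt r$ is also a computational barrier. Guruswami, Raghavendra, Saket, and Wu [8] proved that, already for $k=1$, it is NP-hard to approximate $f_*^{1/r}$ within any constant below $((r-1)!!)^{1/r}\sim\sqrt{r/e}$. Unless P = NP, no polynomial-time algorithm therefore improves our ratio for $f_*^{1/r}$ on this class by more than $O(\log r)$.

## 4. Computation of a stable point

The analysis of the gradient method in [3] gives only the first-order condition. We add negative curvature steps, following the standard scheme for optimization on manifolds [2].

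Let $M>0$ be an upper bound for $\mathcal Ax^r$ on the unit sphere. Consider (2.3) with $\|Z\|_F=1$. If $c$ is a right singular vector of $Z$ with singular value $s$, then $X(t)c=(Xc+tZc)/\sqrt{1+t^2s^2}$, whose $j$th derivative has norm $O(s^j)$ for $j\le3$. So the first three derivatives of $X(t)$ have Frobenius norm $O(1)$. By polarization, the derivatives of $\mathcal Ax^r$ at unit vectors have norm at most $C_rM$. The chain rule now gives

$$\Big|\frac{d^j}{dt^j}f(X(t))\Big|\le\bar M:=C_r\sqrt k\,M\qquad(j=2,3), \tag{4.1}$$

where we take $C_r\ge1$.

**Algorithm 1.** Given $X\in\mathbb S_{n,k}$ and $\epsilon\in(0,1)$, repeat the following steps until $X$ is stable or $f(X)\le\epsilon kM$.

1. Compute $R$ and $\eta$ at $X$.
2. If $\|R\|_F>\eta$, put $Z=-R/\|R\|_F$. Otherwise let $Z$ be a unit eigenvector for the least eigenvalue of $Q$ on the tangent space, with its sign chosen so that $\langle R,Z\rangle\le0$.
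3. Replace $X$ by $X(\eta/\bar M)$ from (2.3).

**Theorem 4.1.** *For convex $\mathcal A$, Algorithm 1 stops within $C_rk^2\epsilon^{-3}$ iterations, and its output satisfies*

$$f(X)\le\max\{K^{r/2}f_*,\ \epsilon kM\}.$$

*If $\mathcal A=\mathcal L$ for a connected unweighted hypergraph and $k\ge2$, a suitable choice of $M$ and $\epsilon$ yields a stable point in $n^{O(r)}$ iterations.*

*Proof.* Put $t=\eta/\bar M\le1$. By (2.4) and (4.1), a gradient step decreases $f$ by at least $r\eta t-\bar Mt^2/2$. A curvature step decreases it by at least $r\eta t^2/2-\bar Mt^3/6$. Both amounts are at least $\eta^3/\bar M^2$. Before termination, $\eta\ge2^{-14}S^{-3}\epsilon M$. Since $0\le f\le kM$, the iteration bound follows. Theorem 3.3 gives the bound on the output.

For the last assertion, we may take $M=r2^r$. In any frame, some column $x$ has $(x^\top t_0)^2\le1/2$. Since $\sum_id_i^{2/r}\le n^3$, the values $x(i)/d_i^{1/r}$ then have range at least $(2n^3)^{-1/2}$. By connectivity, two vertices of a common edge have values differing by at least $(2n^5)^{-1/2}$. Hence $f_*\ge(2n^5)^{-r/2}$, and it suffices to choose $\epsilon kM$ equal to half this number. ∎

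## 5. Applications in hypergraph clustering

In this section $\mathcal A=\mathcal L$ and $k\ge2$. Put $\mu_i=d_i^{2/r}$, $\mu(T)=\sum_{i\in T}\mu_i$, and $\operatorname{vol}T=\sum_{i\in T}d_i$.

To *round* $X$, we divide its $i$th row by $d_i^{1/r}$ and give the resulting point the weight $\mu_i$. We then take any weighted $k$-means solution whose cost is at most $\rho$ times the optimum. For regular hypergraphs this is $k$-means on the rows of $X$, as in [3]. Misclassification is measured after the best relabeling of the clusters.

### 5.1. Recovery under weak expansion

A partition $V_1,\dots,V_k$ of $V$ is *$B$-balanced* if all the numbers $k\mu(V_l)/\mu(V)$ and $k\operatorname{vol}V_l/\operatorname{vol}V$ lie in $[1/B,B]$. Let $\phi\operatorname{vol}V$ be the total weight of the edges contained in no part. Let $\bar X\in\mathbb S_{n,k}$ have entries $\bar X_{il}=\sqrt{\mu_i/\mu(V_l)}$ for $i\in V_l$ and zero otherwise, and put $\Pi=\bar X\bar X^\top$. Part (2) of the next lemma is the usual $k$-means perturbation argument; compare [13, 18].

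**Lemma 5.1.** *For a $B$-balanced partition, the following statements hold.*

(1) *Every column $x$ of a stable point satisfies $\mathcal Lx^r\le C_r\,\phi\operatorname{vol}V\,(B/\mu(V))^{r/2}$.*

(2) *If $X\in\mathbb S_{n,k}$ and $\|x_h-\Pi x_h\|^2\le\delta$ for all $h$, then rounding $X$ misclassifies a set of $\mu$-measure at most $32\rho B^3\delta\mu(V)$.*

*Proof.* (1) Take $Y=\bar XO$ with $O$ a uniformly random orthogonal matrix. A uniform unit vector $u\in\mathbb R^k$ satisfies $\mathbb E(w^\top u)^r\le(r-1)!!\,k^{-r/2}\|w\|^r$. The rescaled rows of $\bar X$ agree within each part, and their squared distances are at most $2Bk/\mu(V)$. Hence

$$\frac{f_*}k\le\frac{\mathbb Ef(Y)}k\le(r-1)!!\binom r2\phi\operatorname{vol}V\left(\frac{2B}{\mu(V)}\right)^{r/2}.$$

Now apply (3.4).

(2) Let $\sigma_l$ be the singular values of $\bar X^\top X$. For a suitable orthogonal $O$,

$$\|X-\bar XO\|_F^2=2\sum_l(1-\sigma_l)\le2\sum_l(1-\sigma_l^2)\le2k\delta.$$

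The rescaled rows of $\bar XO$ take a single value $p_l$ on $V_l$. The open balls about the $p_l$ with squared radius $k/(2B\mu(V))$ are disjoint.

Using the $p_l$ as centers costs at most $2k\delta$, so the computed solution costs at most $2\rho k\delta$. If $q(i)$ is the center assigned to $i$, the triangle inequality gives

$$\sum_l\sum_{i\in V_l}\mu_i\|q(i)-p_l\|^2\le8\rho k\delta.$$

Call $i\in V_l$ *bad* if $q(i)$ lies outside the ball about $p_l$. The bad vertices have measure at most $16\rho B\delta\mu(V)$.

Suppose that $z$ balls contain no center. The corresponding parts are entirely bad, and at most $z$ balls contain more than one center. The parts corresponding to the latter balls have total measure at most $B^2$ times that of the bad vertices. In each remaining part, all vertices that are not bad are assigned to the unique center in its ball. The misclassified measure is thus at most $(1+B^2)\,16\rho B\delta\mu(V)$. ∎

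For $T\subseteq U\subseteq V$, let $\operatorname{cut}_U(T)$ be the total weight of the edges meeting both $T$ and $U\setminus T$. We say that $T$ is *$\chi$-expanding in $U$* if

$$\frac{\operatorname{cut}_U(T)}{\operatorname{vol}U}\ge\chi\left(\frac{\operatorname{vol}T}{\operatorname{vol}U}\right)^{5/8}\left(\frac{\mu(T)}{\mu(U)}\right)^{1/2}. \tag{5.1}$$

In a regular hypergraph, this asks a set of relative size $s$ to have conductance at least $\chi s^{1/8}$. Small sets may therefore be very poorly connected. Put

$$\mathcal E_U(u)=\sum_{e}s_e\sum_{\{i,j\}\subset e\cap U}(u(i)-u(j))^r.$$

The next lemma uses the classical level set method for Sobolev inequalities [15].

**Lemma 5.2.** *Let $u:U\to[0,\infty)$, and suppose that all sets $T_t=\{u>t\}$, $t\ge0$, are $\chi$-expanding in $U$. Then*

$$\Big(\frac1{\mu(U)}\sum_{i\in U}\mu_iu(i)^2\Big)^{1/2}\le\frac{19}\chi\left(\frac{\mathcal E_U(u)}{\operatorname{vol}U}\right)^{1/r}.$$

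*Proof.* By Minkowski's inequality, the left side is at most $\int_0^\infty(\mu(T_t)/\mu(U))^{1/2}dt$. For $j\ge0$, let $\Omega_j$ be the set of $t$ with $2^{-j-1}<\operatorname{vol}T_t/\operatorname{vol}U\le2^{-j}$. The level sets are nested, so the edges meeting some $T_t$, $t\in\Omega_j$, have total weight at most $2^{-j}\operatorname{vol}U$. An edge $e$ is cut for a set of thresholds whose length is the range of $u$ on $e\cap U$. Hölder's inequality and $1-1/r\ge3/4$ give

$$\int_{\Omega_j}\frac{\operatorname{cut}_U(T_t)}{\operatorname{vol}U}\,dt\le2^{-3j/4}\left(\frac{\mathcal E_U(u)}{\operatorname{vol}U}\right)^{1/r}.$$

Apply (5.1) on each $\Omega_j$ and use $\sum_{j\ge0}2^{5(j+1)/8-3j/4}<19$. ∎

**Theorem 5.3.** *Let $V_1,\dots,V_k$ be $B$-balanced. Suppose that, for each $l$, every $T\subseteq V_l$ with $\mu(T)\le\mu(V_l)/2$ is $\chi$-expanding in $V_l$. Then rounding any stable point misclassifies a set of $\mu$-measure at most*

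$$C_r\,\rho B^5\chi^{-2}\phi^{2/r}\mu(V).$$

*Proof.* Let $x$ be a column, let $g(i)=x(i)/d_i^{1/r}$, and let $m_l$ be a $\mu$-median of $g$ on $V_l$. Apply Lemma 5.2 to the positive and negative parts of $g-m_l$ on $V_l$. Each has energy at most $\mathcal E_{V_l}(g)$, and $\sum_l\mathcal E_{V_l}(g)\le\mathcal Lx^r$. With Jensen's inequality, we obtain

$$\|x-\Pi x\|^2\le\frac{722}{\chi^2}\sum_l\mu(V_l)\left(\frac{\mathcal E_{V_l}(g)}{\operatorname{vol}V_l}\right)^{2/r}\le\frac{722\,\mu(V)}{\chi^2}\left(\frac{B^2\mathcal Lx^r}{\operatorname{vol}V}\right)^{2/r}.$$

By Lemma 5.1(1), this is at most $C_rB^2\chi^{-2}\phi^{2/r}$. Lemma 5.1(2) completes the proof. ∎

### 5.2. Tensor and matrix models on sparse random hypergraphs

Fix $r$, $k$, $\rho$, and constants $a\ge b\ge1$. Divide $n$ vertices into $k$ blocks of equal size. The random hypergraph $G_n$ contains each $r$-set independently, with probability

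$$p_{\rm in}=a\Big/\binom{n/k-1}{r-1}\quad\text{if it lies in one block},\qquad p_{\rm out}=b\Big/\binom{n-1}{r-1}\quad\text{otherwise}.$$

All weights are $1$. Let $G=(V,E)$ be the largest component of $G_n$, and let $V_l$ be its intersection with the $l$th block.

Below, $c$, $C$, and $b_0$ are positive constants depending only on $r,k,\rho$. Write $\operatorname{cut}(T)$ for the number of edges meeting both $T$ and its complement, and put $\ell_T=\log(en/|T|)$. Call $T$ *thin* if it contains at most half of each block. Part (4) of the next lemma adapts the counting of connected sets used for random graphs [7].

**Lemma 5.4.** *If $b\ge b_0$, the following statements hold with probability tending to one.*

(1) *$\operatorname{cut}(T)\ge cbn$ whenever $n/(2k)\le|T|\le n-n/(2k)$.*

(2) *All but $2n/a$ vertices lie in $V$ and have degree at least $a/2$.*

(3) *$\operatorname{vol}T\le Ca|T|\ell_T$ for all $T\neq\emptyset$, and at most $bn$ edges lie in no block.*

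(4) *$\operatorname{cut}(T)\ge ca|T|/\ell_T$ for every nonempty thin $T\subseteq V$.*

*Proof.* (1) Since $p_{\rm in}\ge p_{\rm out}$, each such cut has mean at least $2cbn$ for a suitable $c$. The Chernoff bound $e^{-cbn/4}$ beats the $2^n$ choices of $T$ when $b_0$ is large.

(2) By (1), no union of components has size in the stated range. Hence $|V|>n-n/(2k)$, and the complement of $V$ is a thin set with zero cut. For any fixed thin set $T$ and large $n$, counting edges inside blocks with exactly one vertex in $T$ gives

$$\mathbb E\operatorname{cut}(T)\ge2^{-r}a|T|. \tag{5.2}$$

A thin set of size at least $n/a$ with zero cut therefore exists with probability at most $\sum_{t\ge n/a}(ea)^te^{-2^{-r}at}=o(1)$. By the Chernoff and Chebyshev inequalities, the fraction of vertices of degree below $a/2$ is at most $e^{-a/8}+o(1)<1/a$ with high probability.

(3) The number of edges meeting $T$ has mean at most $2a|T|$. It exceeds $15a|T|\ell_T$ with probability at most $e^{-15a|T|\ell_T}$. There are at most $e^{|T|\ell_T}$ sets of this size, so a union bound proves the first claim. The number of edges lying in no block has mean at most $bn/r$, which gives the second.

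(4) Put $t=|T|$ and $j=cat/\ell_T$ with $c=2^{-r}/(32r)$. Suppose that $T\subseteq V$ is nonempty and thin, with $\operatorname{cut}(T)<j$. Since $G$ is connected and $T\ne V$, we have $j>1$. This forces $t\ge t_n$ for a sequence $t_n\to\infty$.

Consider the hypergraph formed by $T$ and the edges inside $T$. Each of its components meets a cut edge, so there are at most $rj$ components. Thus $T$ contains at least $s$ edges, where $s$ is the least nonnegative integer with $(r-1)s\ge t-rj$. Note that $s\le t$.

For a fixed thin set $T$, the expected number of edges inside it is at most $Cat(t/n)^{r-1}$. It contains at least $s$ edges with probability at most

$$\frac{(Cat)^s}{s!}\Big(\frac tn\Big)^{(r-1)s}\le(eCa)^t\Big(\frac tn\Big)^{t-rj}.$$

Independently of this, $\operatorname{cut}(T)<j$ has probability at most $e^{-2^{-r}at/8}$ by (5.2). The expected number of offending sets of size $t$ is therefore at most

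$$(e^2Ca)^t(n/t)^{rj}e^{-2^{-r}at/8}\le e^{-2^{-r}at/16}$$

when $b_0$ is large. The sum over $t\ge t_n$ tends to zero. ∎

Let $D=\operatorname{diag}(d_i)_{i\in V}$. The normalized Laplacian matrix $\Delta$ of [22] is given on $G$ by

$$x^\top\Delta x=\frac1r\sum_{e\in E}\sum_{\{i,j\}\subset e}\left(\frac{x(i)}{\sqrt{d_i}}-\frac{x(j)}{\sqrt{d_j}}\right)^2.$$

Let $P_k$ project onto the span of orthonormal eigenvectors for its $k$ smallest eigenvalues. The mechanism behind part (2) below, small eigenvalues caused by dangling sets, is known for graphs [21]. Part (1) shows that the tensor model escapes it without trimming or regularization.

**Theorem 5.5.** *Fix an even $r\ge4$, $k\ge2$, and $\rho\ge1$. There are $b_0$ and $C$ such that, for all constants $a\ge b\ge b_0$, the following statements hold as $n\to\infty$.*

(1) *With probability tending to one, rounding any stable point of the tensor model on $G$ misclassifies at most $C(b/a)^{2/r}n$ vertices. Vertices outside $G$ are counted as misclassified.*

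(2) *Let $\psi$ range over the nonzero vectors that are constant on each $V_l$ and satisfy $\sum_id_i\psi(i)=0$. Then*

$$\sup_\psi\frac{\|P_kD^{1/2}\psi\|}{\|D^{1/2}\psi\|}\longrightarrow0\qquad\text{in probability}.$$

*Proof.* (1) Assume the conclusions of Lemma 5.4. By Hölder's inequality,

$$\mu(T)\le|T|^{1-2/r}(\operatorname{vol}T)^{2/r}\le Ca^{2/r}|T|\ell_T.$$

Together with Lemma 5.4(2) and (3), this shows that each $V_l$ has volume of order $an$ and $\mu$-measure of order $a^{2/r}n$. So the partition is $C$-balanced, and $\phi\operatorname{vol}V\le bn$.

Let $T\subseteq V$ be thin, with $s=|T|/n>0$. For $U=V$, the left side of (5.1) is at least $cs/\ell_T$, and the right side is at most $C\chi(s\ell_T)^{9/8}$. The function $s^{1/8}\log^{17/8}(e/s)$ is bounded on $(0,1]$. Hence all thin subsets of $V$ are $c$-expanding in $V$.

Let $x$ be a column of a stable point and put $g(i)=x(i)/d_i^{1/r}$. Let $m$ be the function that equals, on each $V_l$, an unweighted median of $g$ on $V_l$. At least $n/(4k)$ vertices of $V_l$ have both $|g(i)|\ge|m(i)|$ and $d_i\ge a/2$. Since $\sum_i\mu_ig(i)^2=1$, we get $m(i)^2\le C/(a^{2/r}n)$. This bound and Lemma 5.1(1) yield

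$$\mathcal E_V(g-m)\le2^{r-1}\big(\mathcal E_V(g)+\mathcal E_V(m)\big)\le Cbn\,(a^{2/r}n)^{-r/2}.$$

The positive and negative parts of $g-m$ have thin supports. Lemma 5.2 therefore gives

$$\|x-\Pi x\|^2\le\sum_i\mu_i(g(i)-m(i))^2\le C(b/a)^{2/r}.$$

By Lemma 5.1(2), the misclassified set has $\mu$-measure at most $C(b/a)^{2/r}a^{2/r}n$. Lemma 5.4(2) converts this into the stated count, because $1/a\le(b/a)^{2/r}$.

(2) We first show that the $k$th smallest eigenvalue of $\Delta$ tends to zero in probability. Write $G_n=G'\cup G''$ with $G'$ and $G''$ independent, where $G''$ contains each $r$-set with probability $p_{\rm out}/2$. All edge probabilities in $G'$ are at least $p_{\rm out}/2$. As in Lemma 5.4, $G'$ has a component with more than $n/2$ vertices with high probability.

Fix $L$. The number of components of $G'$ that are loose paths with $L$ edges has mean $\Theta(n)$. Distinct components are disjoint, and two prescribed disjoint paths are both components with probability $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, this number tends to infinity in probability.

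Condition on $G'$ and select $N$ such paths, with $N$ fixed. With high probability, no edge of $G''$ meets two of them. For each selected path, consider the $r$-sets that meet it and no other selected path. With probability bounded below independently of $n$ and $N$, exactly one of these sets lies in $G''$, and that set has $r-1$ vertices in the large component of $G'$. These events are independent.

Since $N$ is arbitrary, $G$ contains, with high probability, $k$ disjoint sets $T$ with $\operatorname{cut}(T)=1$ and $\operatorname{vol}T\ge L$, no two of which meet a common edge. On the span of the vectors $D^{1/2}\mathbf 1_T$, the Rayleigh quotient of $\Delta$ is at most $1/L$. As $L$ is arbitrary, the claim follows.

Now let $x$ be a unit vector in the range of $P_k$, and put $g=D^{-1/2}x$. The estimates below hold in probability, uniformly in $x$. By the Cauchy–Schwarz inequality,

$$\int_{\mathbb R}\operatorname{cut}(\{g>t\})\,dt=\sum_{e\in E}\big(\max_eg-\min_eg\big)\le(r|E|\,x^\top\Delta x)^{1/2}=o(\sqrt n). \tag{5.3}$$

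Fix $\zeta\in(0,1/8)$. By Lemma 5.4(1) and (4), every division of $V$ into two sets of size at least $\zeta n$ cuts $\Omega(n)$ edges. Let $T$ consist of the $\lceil\zeta n\rceil$ vertices with the largest values of $g$ and the $\lceil\zeta n\rceil$ with the smallest. By (5.3), the values of $g$ outside $T$ lie in an interval of length $o(n^{-1/2})$. The one of least modulus, $g_0$, satisfies $|g_0|\le Cn^{-1/2}$, because $\sum_id_ig(i)^2=1$.

Normalize $\psi$ so that $\max_i|\psi(i)|=1$. Then $\|D^{1/2}\psi\|\ge c\sqrt n$, whereas

$$|x^\top D^{1/2}\psi|=\Big|\sum_id_i\psi(i)(g(i)-g_0)\Big|\le o(\sqrt n)+\sqrt{\operatorname{vol}T}+|g_0|\operatorname{vol}T.$$

By Lemma 5.4(3), $\operatorname{vol}T\le Ca\zeta\log(e/\zeta)\,n$. Letting $n\to\infty$ and then $\zeta\to0$ proves (2). ∎

## 6. Conclusions

For a matrix, every local minimizer of the trace over orthonormal frames is global. We showed that this property survives for convex tensors of even order, up to a factor depending only on the order. For Laplacian tensors, the $r$th root of the worst factor lies between constant multiples of $\sqrt r$ and $\sqrt r\log r$. This gives the tensor clustering model a recovery guarantee at every local minimizer under balance and weak expansion. It also gives a provable advantage over the unregularized matrix model on sparse block models with few edges between blocks.

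Two questions remain open. The first is whether the logarithms in Theorem 3.3 are necessary, and in particular whether the factor $(r-1)^{r/2}$ of Proposition 3.1 holds for sums of powers for all $k$. The second is to find the largest ratio $b/a$ for which every local minimizer is correlated with the planted blocks.

## References

[1] A. A. Ahmadi, E. de Klerk, and G. Hall, *Polynomial norms*, SIAM J. Optim., 29 (2019), pp. 399–422.

[2] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[3] J. Chang, Y. Chen, L. Qi, and H. Yan, *Hypergraph clustering using a new Laplacian tensor with applications in image processing*, SIAM J. Imaging Sci., 13 (2020), pp. 1157–1178.

[4] Y. Chen, L. Qi, and X. Zhang, *The Fiedler vector of a Laplacian tensor for hypergraph partitioning*, SIAM J. Sci. Comput., 39 (2017), pp. A2508–A2537.

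[5] A. Deshpande, M. Tulsiani, and N. K. Vishnoi, *Algorithms and hardness for subspace approximation*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2011; arXiv:0912.1403.

[6] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations. I*, Proc. Natl. Acad. Sci. USA, 35 (1949), pp. 652–655.

[7] N. Fountoulakis and B. A. Reed, *The evolution of the mixing rate of a simple random walk on the giant component of a random graph*, Random Structures Algorithms, 33 (2008), pp. 68–86.

[8] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms, 12 (2016), article 6.

[9] U. Helmke and J. B. Moore, *Optimization and Dynamical Systems*, Springer, London, 1994.

[10] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM, 60 (2013), article 45.

[11] S. Hu and L. Qi, *Algebraic connectivity of an even uniform hypergraph*, J. Comb. Optim., 24 (2012), pp. 564–579.

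[12] J. B. Lasserre, *Homogeneous polynomials and spurious local minima on the unit sphere*, arXiv:2010.07066, 2020.

[13] J. Lei and A. Rinaldo, *Consistency of spectral clustering in stochastic block models*, Ann. Statist., 43 (2015), pp. 215–237.

[14] G. Li, L. Qi, and G. Yu, *The Z-eigenvalues of a symmetric tensor and its application to spectral hypergraph theory*, Numer. Linear Algebra Appl., 20 (2013), pp. 1001–1029.

[15] V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, Heidelberg, 2011.

[16] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, in Proceedings of the Conference on Learning Theory, 2017, pp. 1476–1515.

[17] A. Montanari, *A Grothendieck-type inequality for local maxima*, arXiv:1603.04064, 2016.

[18] R. Peng, H. Sun, and L. Zanetti, *Partitioning well-clustered graphs: Spectral clustering works!*, SIAM J. Comput., 46 (2017), pp. 710–743.

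[19] L. Stephan and Y. Zhu, *Sparse random hypergraphs: Non-backtracking spectra and community detection*, Inf. Inference, 13 (2024).

[20] H. Wang and Y. Xia, *Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres*, arXiv:2612.34824, 2026.

[21] Y. Zhang and K. Rohe, *Understanding regularized spectral clustering via graph conductance*, in Advances in Neural Information Processing Systems, 2018; arXiv:1806.01468.

[22] D. Zhou, J. Huang, and B. Schölkopf, *Learning with hypergraphs: Clustering, classification, and embedding*, in Advances in Neural Information Processing Systems, 2007, pp. 1601–1608.
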